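# The Price of Width in Learning ReLU Networks from Probabilistic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free learning of a one-hidden-layer network with $k$ bounded ReLU neurons, from binary labels whose conditional mean is the network. One neuron can be learned to squared error $\varepsilon$ in polynomial time, whereas kernel methods take time exponential in $1/\varepsilon$ for several. We determine how the dependence on $\varepsilon$ deteriorates with the width. For $3\le k\le\log\log(1/\varepsilon)$, up to a polynomial in the dimension, the time complexity is
$$\exp\Big((\log\tfrac1\varepsilon)^{2^{\Theta(k)}}\Big).$$
Our main result is the lower bound, in which every three additional neurons square the logarithm of the running time. It holds for all improper learners under the subexponential Learning with Errors assumption, and unconditionally for statistical query learners. Consequently, no single quasi-polynomial exponent suffices for all constant widths. Moreover, $3\log\log(1/\varepsilon)$ neurons already require time $\exp((1/\varepsilon)^{\Omega(1/\log\log(1/\varepsilon))})$. The upper bound follows from swap multicalibration against a polynomial kernel.

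## 1 Introduction

The *probabilistic concept* model of Kearns and Schapire (1994) lies between noiseless and agnostic learning: labels are random, but their conditional mean belongs to a known class. We consider this model for shallow neural networks, and first fix some notation. Let $\mathbb B^n$ be the Euclidean unit ball and let $[t]_+=\max(t,0)$. Let $\mathcal N_k$ be the class of functions
$$f(x)=c_0+\sum_{i=1}^k c_i\,[\langle w_i,x\rangle+b_i]_+,\qquad c_0,\dots,c_k\in[-1,1],\quad \|w_i\|+|b_i|\le1 .$$
The learner receives independent examples from an arbitrary distribution on $\mathbb B^n\times\{0,1\}$ with $\mathbb E[y\mid x]=f(x)$ for some $f\in\mathcal N_k$. With probability at least $2/3$, it must output a hypothesis $h:\mathbb B^n\to[0,1]$, of any form, with $\mathbb E(h(x)-f(x))^2\le\varepsilon$. Since $\mathrm{poly}(k/\varepsilon)$ examples suffice, the difficulty is computational.

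For $k=1$, the GLMtron algorithm runs in polynomial time (Kakade et al., 2011). For larger $k$, the kernel method of Goel et al. (2017) takes time $\mathrm{poly}(n)\,2^{\mathrm{poly}(k)/\varepsilon}$, even with agnostic labels. Those authors asked whether their dependence on $1/\varepsilon$ can be improved. In the probabilistic concept model, Goel and Klivans (2019) obtained polynomial time for bounded sigmoid networks, but their bound for ReLUs remains exponential in $1/\varepsilon$.

Much better bounds might seem plausible. The ReLU has rational approximations of degree $O(\log^2(1/\varepsilon))$ (Newman, 1964). For noiseless intersections of halfspaces with a margin, such approximations yield running times whose logarithm is polynomial in the number of halfspaces and in the logarithm of the inverse margin (Klivans and Servedio, 2008). The analogous bound here would be $\exp(\mathrm{poly}(k,\log(1/\varepsilon)))$. We show that it is unattainable: the power of $\log(1/\varepsilon)$ must itself grow exponentially with $k$.

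### 1.1 Contributions and Overview of Results

Throughout, logarithms are in base 2 and $L=\log(1/\varepsilon)$.

- In Section 2, we show that learning $3r$ neurons requires time $2^{(cL)^{2^r}}$ whenever $r2^r\le cL/\log L$ (Theorems 1 and 2). The proof has three steps.

  1. Three neurons give a *gadget*: two distributions that smooth functions can hardly distinguish, on which the neurons' output has opposite signs. If outputs as small as $2^{-\lambda/2}$ are acceptable, the distinguishing advantage can be made $2^{-\Omega(\lambda^2)}$.
  2. Suppose the label bias of a network has correlation at most $2^{-\lambda}$ with smooth functions. We represent this residual correlation by a signed measure of mass $O(2^{-\lambda})$, supported where all existing neurons are off. A new gadget cancels it. Because the mass is so small, the new gadget needs only tiny outputs, so the correlation falls to $2^{-\Omega(\lambda^2)}$. This step can be iterated, and it is the source of the exponent $2^r$.
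  3. Using Learning with Errors (LWE), we hide the resulting distribution in a smooth background on which the network is constant.

- In Section 3, we give an algorithm with running time $\mathrm{poly}(n)\exp\big((2^{O(k)}L)^{2^{k+1}}\big)$ (Theorem 3). Hence exponential growth of the power of $L$ is also sufficient.

**Table 1.** Bounds on the logarithm of the running time, omitting the dimension.

| Width | Kernel upper bound | Our lower bound | Our upper bound |
|---|---|---|---|
| fixed $k\ge3$ | $O(1/\varepsilon)$ | $\Omega(L^{2^{\lfloor k/3\rfloor}})$ | $O(L^{2^{k+1}})$ |
| $3\le k\le\log L$ | $\tilde O(1/\varepsilon)$ | $L^{\Omega(2^{k/3})}$ | $L^{O(2^k)}$ |
| $k=\lceil3\log L\rceil$ | $\tilde O(1/\varepsilon)$ | $(1/\varepsilon)^{\Omega(1/\log L)}$ | no improvement |

### 1.2 Preliminaries

**Running time.** In lower bounds, a learner of time $T$ is a randomized Boolean circuit of size $T$. It maps training examples and a test point to a prediction. This covers any algorithm whose training and evaluation take time $T^{c}$, for a small constant $c>0$.

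**Statistical queries.** A statistical query (SQ) learner (Kearns, 1998) submits functions $\phi(x,y)\in[-1,1]$. It receives their expectations up to an adversarial additive error, called the tolerance.

**Learning with Errors.** Let $\chi$ be the distribution on $\mathbb Z$ with $\chi(e)\propto\exp(-e^2/(2d))$. It satisfies $\mathbb P(|e|>d)\le2\exp(-d/2)$. An LWE sample with secret $s\in\mathbb Z^d$ is $(\xi,\langle\xi,s\rangle+e \bmod q)$, where $\xi$ is uniform on $\mathbb Z_q^d$ and $e\sim\chi$ (Regev, 2009). We use the usual subexponential assumption, with the secret drawn from the noise distribution (Applebaum et al., 2009).

**Assumption 1.** *There is $\alpha\in(0,1/2)$ such that the following holds for all large $d$. Let $q$ be the least prime above $2^{d^\alpha}$. No circuit of size $q$ distinguishes, with advantage $1/10$, between LWE samples with a common secret $s\sim\chi^d$ and uniform samples from $\mathbb Z_q^{d+1}$.*

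**Notation.** For a finitely supported signed measure $\psi$ on $\mathbb R^m$, let $|\psi|=\sum_a|\psi(a)|$. Let $\Delta_R=\{a\in\mathbb C^m:\|a\|_\infty\le R\}$, and define
$$\|\psi\|_{(R)}=\sup\Big\{\Big|\int H\,d\psi\Big| : H\text{ is holomorphic near }\Delta_R,\ |H|\le1\text{ on }\Delta_R\Big\}.$$
By Cauchy's estimate on complex lines, the homogeneous part of degree $i$ of such an $H$ is bounded at $a$ by $(\|a\|_\infty/R)^i$. Therefore, if $\psi$ is supported in $[-R',R']^m$ and annihilates all polynomials of degree at most $M$, then
$$\|\psi\|_{(R)}\le2|\psi|\,(R'/R)^{M+1}\qquad\text{for }R\ge2R'.\tag{1}$$

### 1.3 Comparison with Related Work

**Hardness of learning networks.** Klivans and Sherstov (2009) proved cryptographic hardness for polynomially many halfspaces. The closest earlier result is that of Daniely and Vardi (2021). Assuming local pseudorandom generators, they ruled out polynomial time for any unbounded number of ReLU neurons, even without noise. We use label noise, and obtain explicit superpolynomial bounds at constant width. The lower bounds of Goel et al. (2021) cover constant width, but concern training a network of the given architecture. For Gaussian inputs and exact labels, time $(nk/\varepsilon)^{\mathrm{poly}(k)}$ suffices (Chen and Narayanan, 2024; Diakonikolas and Kane, 2024).

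**Lattice reductions.** Rejection sampling has been used to turn LWE and its continuous variant into distributions near hidden parallel hyperplanes (Bruna et al., 2021; Gupte et al., 2022). Diakonikolas et al. (2022) and Tiegel (2023) combined this with polynomial feature maps to prove hardness for noisy halfspaces. We use both devices. Our sampler keeps the central component sharp and blurs all the others.

**Polynomials and multicalibration.** Our gadget rests on the threshold degree bound of Sherstov (2013). Our test polynomials build on the product construction of Newman (1964) and Beigel et al. (1995). Swap multicalibration is due to Gopalan et al. (2023). We use the *pseudo* variant of Luo et al. (2025), which weights rounds by prediction probabilities. The forecaster combines two standard tools: kernel defensive forecasting (Vovk, 2007) and hedging between adjacent grid points (Foster, 1999).

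## 2 A Lower Bound of $\exp(L^{2^{\Omega(k)}})$

We first work in the space of pre-activations. Define
$$g(a_1,a_2,a_3)=[a_1]_++[a_2]_+-[a_3]_+,\qquad F_j(a^{(1)},\dots,a^{(j)})=\sum_{i=1}^j g(a^{(i)}).$$
The function $F_j$ vanishes on the nonpositive orthant of $\mathbb R^{3j}$. We construct a signed measure that agrees in sign with $F_r$ and is nearly invisible to holomorphic functions. We then convert it into a learning problem.

### 2.1 From threshold degree to a gadget

We use the following result.

**Proposition 1** (Sherstov, 2013; Theorem 1.10 in the arXiv version). *Let $m$ be odd. Suppose a real polynomial on $\{\pm1\}^m\times\{\pm1\}^m$ is negative when both blocks have negative sum, and positive otherwise. Then its degree is $\Omega(\log m)$.*

Duality and rescaling give the gadget. The proof is in Appendix A.1.

**Lemma 1.** *There is $c_1\in(0,1/4]$ such that, for every sufficiently large $\lambda$, there are finitely supported probability measures $\pi_+,\pi_-$ on $[-2^{-\lambda/4},2^{-\lambda/4}]^3$ satisfying*
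$$\pm g\ge2^{-\lambda/2}\ \text{ on }\operatorname{supp}\pi_\pm,\qquad \|\pi_+-\pi_-\|_{(1)}\le2^{-c_1\lambda^2}.$$

### 2.2 From one gadget to many

The next lemma converts small correlation into small mass, located where all neurons are off. It is proved in Appendix A.2.

**Lemma 2.** *Let $\psi$ be a finitely supported signed measure on $[-R,R]^m$, let $M\ge2$ be an integer, and put $R'=(mM)^2R$. There is a finitely supported signed measure $\nu$ on $[-R',0]^m$ such that $|\nu|\le70\|\psi\|_{(R)}$ and $\psi-\nu$ annihilates all polynomials of degree at most $M$.*

Write $\nu=\nu_+-\nu_-$ for the decomposition into positive and negative parts. Given a gadget $\pi_\pm$ on three new coordinates, we form
$$\psi'=\psi\otimes\pi_+-\nu_+\otimes\pi_-+\nu_-\otimes\pi_+=(\psi-\nu)\otimes\pi_++\nu_+\otimes(\pi_+-\pi_-).\tag{2}$$
The first expression shows that $\psi'$ has the right signs. The second shows that its correlations are small. Iterating (2) yields the main lemma, proved in Appendix A.3.

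**Lemma 3.** *Let $\lambda_0$ be at least a sufficiently large absolute constant. Set $\lambda_{j+1}=c_1\lambda_j^2$, so that $c_1\lambda_j=(c_1\lambda_0)^{2^j}$. For every $j\ge1$, there are $R_j\in[1,\lambda_j^{5j}]$ and a finitely supported signed measure $\psi_j$ on $[-R_j,R_j]^{3j}$ such that:*

1. *on $\operatorname{supp}\psi_j$, the signs of $\psi_j$ and $F_j$ agree, and $|F_j|\ge2^{-\lambda_{j-1}/2}$;*
2. *$2\le|\psi_j|\le3-2^{1-j}$ and $\int F_j^{-1}\,d\psi_j\le3^j2^{\lambda_0/2}$;*
3. *$\|\psi_j\|_{(R_j)}\le2^{-\lambda_j}$.*

### 2.3 From signed measures to labeled examples

Fix $\alpha\in(0,1/2)$ and $k=3r$. Apply Lemma 3 with $\lambda_0=L/2$, and write $\psi,F,R,\lambda$ for $\psi_r,F_r,R_r,\lambda_r$. Let $\mu$ be the probability measure proportional to $\psi/F$. Set
$$d=\lceil(2\lambda)^{1/\alpha}\rceil,\quad \tau=d^{-4},\quad \delta=d^{-5}/R,\quad W=d^7/\delta,\quad \rho=\tfrac12-d^{-3}.$$
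Let $q$ be the least prime above $2^{d^\alpha}$. Then $q\ge2^{2\lambda}$ and $k\le\lambda\le\sqrt d/2$.

A quadratic term will switch the neurons off on the background. We compensate for it near the origin as follows. For $\zeta\in\Delta_{2d^{-5}}\subset\mathbb C^k$, the map $t\mapsto4\sum_i(\zeta_i+t)^2$ is a contraction of the disc $|t|\le2d^{-5}$. Its fixed point $t(\zeta)$ is a uniform limit of polynomials with real coefficients. Thus $\Psi(\zeta)=\zeta+t(\zeta)\mathbf 1$ is holomorphic in the interior, is real on real inputs, and satisfies
$$\Psi_i(\zeta)-4\sum_j\Psi_j(\zeta)^2=\zeta_i,\qquad \|\Psi(\zeta)\|\le\tau.\tag{3}$$

> **Algorithm 1: Example sampler**
>
> **Input:** $k$ vectors in $\mathbb Z_q^{d+1}$.
>
> 1. Add independent uniform $[0,1)$ noise to every entry. Divide by $q$ and reduce modulo 1 into $[-\frac12,\frac12)$. Use the resulting vectors as the columns of $V$.
> 2. Draw $a\sim\mu$ and $y\sim\mathrm{Ber}(\frac12+F(a)/W)$. Set $u=\Psi(\delta a)$.
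> 3. Draw a $k\times k$ standard Gaussian matrix $\Gamma$. Reject if some $|\Gamma_{ij}|>\sqrt d$. Otherwise set $G=I+\tau\Gamma$, and reject with probability $1-\frac12(\det G)^d$.
> 4. Obtain $V'$ by adding $u$ to the last row of $VG$. Reject unless $V'\in\mathcal K:=[-\rho,\rho]^{(d+1)\times k}$.
> 5. Divide $[-\rho,\rho]$ into $2^{\lceil\lambda\rceil}$ equal cells, and round each entry of $V'$ to its cell's midpoint. Output $y$ and the feature vector $x(V')=d^{-2}(V',V'V'^{\top})$.

The features lie in the unit ball, in dimension at most $3d^2$. Real numbers are stored to $d$ bits of precision. Once its random choices are fixed, the sampler is a circuit of size $\mathrm{poly}(d)$.

**Lemma 4.** *There is $c=c(\alpha)>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $r\ge1$ with $r2^r\le cL/\log L$. In each case below, Algorithm 1 accepts with probability at least $1/4$. Conditioned on acceptance, its output is within total variation distance $2^{-\lambda/2}$ of the stated distribution.*

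*(a) For uniform inputs: a distribution $\mathcal D_0$ under which every $h$ has $\mathbb E(h(x)-y)^2\ge\frac14-\varepsilon$.*

*(b) For LWE inputs with a fixed secret satisfying $0<\|s\|_1\le d^2$, and with noise $\chi$ or no noise: a distribution $\mathcal D_s$ with conditional mean $f_s\in\mathcal N_k$ and $\mathbb E(f_s(x)-y)^2\le\frac14-4\varepsilon$.*

The proof is in Appendix A.4. The idea is that $Z=(-s,1)^\top V$ is essentially an integer vector. If $Z=0$, multiplication by $G$ leaves it unchanged, and a network that knows $s$ recovers $a$. If $Z\ne0$, then $ZG$ has an essentially Gaussian density. By Lemma 3, this erases the information about the label.

### 2.4 Bound on the running time

**Theorem 1.** *Under Assumption 1, there is $c>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $r\ge1$ with $r2^r\le cL/\log L$. Learning $\mathcal N_{3r}$ to error $\varepsilon$ requires time at least $2^{(cL)^{2^r}}$, already in dimension $n=L^{O(2^r)}$.*

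*Proof.* Suppose there is a learner of time $T\le2^{\lambda/4}$. Use Algorithm 1 to generate $T$ training examples and $O(\varepsilon^{-2})$ test examples. With probability $1-o(1)$, this takes $O(T+\varepsilon^{-2})$ calls. Run the learner, and answer "LWE" if its empirical test loss is below $\frac14-2\varepsilon$.

A secret $s\sim\chi^d$ satisfies $0<\|s\|_1\le d^2$ with probability $1-o(1)$. Since $\lambda\ge c_1L^2/4$, we have $(T+\varepsilon^{-2})2^{-\lambda/2}=o(1)$. We may therefore treat the examples as independent draws from $\mathcal D_0$ or $\mathcal D_s$.

Under $\mathcal D_0$, the population loss is at least $\frac14-\varepsilon$. Under $\mathcal D_s$, it is at most $\frac14-3\varepsilon$ with probability at least $2/3$. The test set estimates the loss within $\varepsilon/2$ with probability $0.99$. Hence the distinguishing advantage exceeds $1/2$.

All random choices of the reduction can be drawn independently of its input, so we fix them by averaging. The resulting circuit has size $T\varepsilon^{-2}\mathrm{poly}(d)\le q$, contradicting Assumption 1. Finally, $\lambda/4\ge(c_1L/2)^{2^r}$. ∎

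**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds unconditionally, for all sufficiently small $\varepsilon$ and all $r\ge1$ with $r2^r\le cL/\log L$. Let $T=2^{(cL)^{2^r}}$. In dimension $L^{O(2^r)}$, no SQ learner with $T$ queries of tolerance $1/T$ learns $\mathcal N_{3r}$ to error $\varepsilon$.*

The proof, in Appendix A.5, feeds noiseless linear equations to the same sampler.

**Corollary 1.** *Under Assumption 1:*

*(a) There are no constant $C$ and function $A$ such that every $\mathcal N_k$ can be learned in time $\exp(A(k)\log^C(n/\varepsilon))$.*

*(b) Learning $\lceil3\log L\rceil$ neurons requires time $\exp((1/\varepsilon)^{\Omega(1/\log L)})$.*

*Proof.* For (a), fix $r$ with $2^r>C$. For (b), take $r=\lfloor\log(cL/\log^2L)\rfloor$. Then $r\le\log L$, $r2^r\le cL/\log L$, and $(cL)^{2^r}=2^{\Omega(L/\log L)}$. ∎

## 3 Achieving Time $\exp(L^{2^{O(k)}})$

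### 3.1 From learning to swap multicalibration

For a degree $D$, let $\varphi(x)=((1,x)/\sqrt2)^{\otimes D}$. Then $\|\varphi(x)\|\le1$ and $\langle\varphi(x),\varphi(x')\rangle=((1+\langle x,x'\rangle)/2)^D$. For each prediction value $p$, the next lemma provides a linear test in $\varphi(x)$ that detects the error $f(x)-p$.

**Lemma 5.** *For $k\ge1$ and $\gamma\in(0,1/2)$, there are explicit $D$ and $B$ with $D,\log B\le(2^{O(k)}\log(1/\gamma))^{2^{k+1}}$ and the following property. For every $f\in\mathcal N_k$ and $p\in[0,1]$, there is $v_p$ with $\|v_p\|\le B$ such that*
$$(f(x)-p)\,\langle v_p,\varphi(x)\rangle\ge|f(x)-p|-\gamma\qquad\text{for all }x\in\mathbb B^n.$$

The proof is in Appendix B.1. A test can be large and have the wrong sign where $|f-p|$ is tiny, so it must be corrected by another test of finer resolution. Each correction squares the logarithm of the norm. A rank argument limits the construction to $k+1$ levels.

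### 3.2 Bound on the pseudo swap multicalibration error

> **Algorithm 2: Kernel forecaster**
>
> Let $\mathcal P=\{0,\frac1N,\dots,1\}$ and $T=N^2$. Set $S_{1,p}=0$ for all $p\in\mathcal P$. For $t=1,\dots,T$:
>
> 1. For any $x$, let $g_p=\langle S_{t,p},\varphi(x)\rangle$, and define a distribution $P_t(\cdot\mid x)$ on $\mathcal P$ as follows.
>    - If $g_0\le0$, predict $0$. Otherwise, if $g_1\ge0$, predict $1$.
>    - Otherwise, take the first adjacent pair $p<p'$ with $g_p>0\ge g_{p'}$. Mix them so that the mean score is zero, and round the weights to multiples of $1/N$.
> 2. Receive $(x_t,y_t)$ and set $S_{t+1,p}=S_{t,p}+P_t(p\mid x_t)(y_t-p)\varphi(x_t)$ for all $p$.
>
> Output $h(x)=\frac1T\sum_t\sum_p p\,P_t(p\mid x)$.

The following bound is proved in Appendix B.2.

**Lemma 6.** *On every sequence of examples, $\sum_{p\in\mathcal P}\|S_{T+1,p}\|\le10N^{3/2}$.*

**Theorem 3.** *For all $k\ge1$ and $\varepsilon\le1/2$, the class $\mathcal N_k$ can be learned to error $\varepsilon$ in time $\mathrm{poly}(n)\exp\big((2^{O(k)}L)^{2^{k+1}}\big)$.*

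*Proof.* Apply Lemma 5 with $\gamma=\varepsilon/6$, and run Algorithm 2 with $N=\lceil(60B/\varepsilon)^2\rceil$. The rule $P_t$ depends only on earlier examples, and $\mathbb E[y_t\mid x_t]=f(x_t)$. By convexity and Lemmas 5 and 6,
$$\begin{aligned}\mathbb E|h(x)-f(x)|&\le\frac1T\,\mathbb E\sum_{t,p}P_t(p\mid x_t)\,|f(x_t)-p|\\&\le\gamma+\frac1T\,\mathbb E\sum_p\langle v_p,S_{T+1,p}\rangle\le\gamma+\frac{10B}{\sqrt N}\le\frac\varepsilon3 .\end{aligned}$$
The error guarantee follows from Markov's inequality and $(h-f)^2\le|h-f|$. All scores can be computed through the kernel, so training and evaluation take time $\mathrm{poly}(n,N,D)$. ∎

## 4 Conclusion and Future Directions

For fixed $k\ge3$, the optimal power of $\log(1/\varepsilon)$ in the logarithm of the running time lies between $2^{\lfloor k/3\rfloor}$ and $2^{k+1}$, under Assumption 1. We have not determined the base of this exponential, and our lower bound does not cover two neurons. It also remains open whether $O(\log\log(1/\varepsilon))$ neurons require time $\exp((1/\varepsilon)^{\Omega(1)})$. The loss in Corollary 1(b) comes from the probability that all $k$ hidden integers vanish together. Finally, our reduction relies on random labels. It gives no lower bound for noiseless functions of a constant number of halfspaces, for which Alman et al. (2026) give subexponential algorithms.

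## A Deferred Proofs in Section 2

### A.1 Proof of Lemma 1

Let $m$ be the largest odd integer at most $2^{\lambda/4-1}$. Consider the pairs of odd integers in $[-m,m]^2$. Let $O_-$ contain the pairs with both entries negative, and let $O_+$ contain the rest.

By Proposition 1, for some $D=\Omega(\lambda)$, no polynomial of degree at most $D$ is negative on $O_-$ and positive on $O_+$. Map each pair to its vector of monomials of degree at most $D$. The convex hulls of the two images intersect, since otherwise a hyperplane would strictly separate them. Hence there are distributions on $O_+$ and $O_-$ with equal moments up to degree $D$.

Append a third coordinate equal to $1/2$. Then $g\ge1/2$ on $O_+$ and $g=-1/2$ on $O_-$. Multiply all coordinates by $2^{1-\lambda/2}$ to obtain $\pi_\pm$. The support bound holds by the choice of $m$, and the bound on $g$ holds by positive homogeneity. By (1),
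$$\|\pi_+-\pi_-\|_{(1)}\le4\cdot2^{-(D+1)\lambda/4}\le2^{-c_1\lambda^2}$$
for a sufficiently small constant $c_1$. ∎

### A.2 Proof of Lemma 2

Bernstein's growth inequality states that a complex polynomial $P$ of degree at most $M$ satisfies
$$|P(t)|\le\max_\pm\big|t\pm\sqrt{t^2-1}\big|^M\sup_{[-1,1]}|P|\qquad(t\in\mathbb C).$$
When $|t-1|\le\kappa\le1$, the first factor is at most $(1+3\sqrt\kappa)^M$.

Substitute $t=1+2a_i/R'$, so that $|a_i|\le R$ corresponds to $\kappa=2/(mM)^2$. Applying the inequality in each coordinate, every $m$-variate polynomial $P$ of degree at most $M$ satisfies
$$\sup_{\Delta_R}|P|\le e^{3\sqrt2}\sup_{[-R',0]^m}|P|\le70\sup_{[-R',0]^m}|P|.$$

Equip the real polynomials of degree at most $M$ with the supremum norm on $[-R',0]^m$. The functional $P\mapsto\int P\,d\psi$ then has norm at most $70\|\psi\|_{(R)}$. This space is finite-dimensional, so its dual unit ball is the convex hull of the signed point evaluations. Expressing the functional in this way gives $\nu$. ∎

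### A.3 Proof of Lemma 3

Take $\lambda_0\ge\max(100,4/c_1)$ large enough for Lemma 1. Then $\lambda_{j+1}\ge4\lambda_j$. For $j=1$, let $R_1=1$ and $\psi_1=\pi_+-\pi_-$, using the gadget with parameter $\lambda_0$. All three properties follow from Lemma 1.

Given $\psi_j$, apply Lemma 2 with $M=\lceil\lambda_{j+1}\rceil+3$ and $R'=(3jM)^2R_j$. The resulting measure satisfies
$$|\nu|\le70\cdot2^{-\lambda_j}\le\min(2^{-j},2^{-\lambda_j/2}).$$
Take the gadget with parameter $\lambda_j$ and define $\psi_{j+1}$ by (2). Set $R_{j+1}=2R'$. Then $R_{j+1}\le\lambda_{j+1}^5R_j\le\lambda_{j+1}^{5(j+1)}$.

*Signs.* On the support of $\psi_j\otimes\pi_+$, we have
$$|g|\le2^{1-\lambda_j/4}\le2^{-1-\lambda_{j-1}/2}\le|F_j|/2 .$$
So $F_{j+1}$ has the sign of $F_j$ there, and $|F_{j+1}|\ge|F_j|/2\ge2^{-\lambda_j/2}$. On $\operatorname{supp}\nu$ we have $F_j=0$. Hence $F_{j+1}\le-2^{-\lambda_j/2}$ on the support of $\nu_+\otimes\pi_-$, and $F_{j+1}\ge2^{-\lambda_j/2}$ on that of $\nu_-\otimes\pi_+$. These three supports are disjoint, which proves property 1.

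*Masses.* By disjointness, $|\psi_{j+1}|=|\psi_j|+|\nu|\in[2,3-2^{-j}]$. Also,
$$\int F_{j+1}^{-1}\,d\psi_{j+1}\le2\int F_j^{-1}\,d\psi_j+2^{\lambda_j/2}|\nu|\le3^{j+1}2^{\lambda_0/2}.$$

*Correlations.* Let $H$ be holomorphic near $\Delta_{R_{j+1}}$ and bounded by 1 on it. We use the second expression in (2). For its first term, fix the three new coordinates and apply (1) to $\psi_j-\nu$. For its second term, fix the old coordinates and apply Lemma 1. This gives
$$\Big|\int H\,d\psi_{j+1}\Big|\le3\cdot2^{-M}+|\nu|\,2^{-c_1\lambda_j^2}\le\big(\tfrac38+\tfrac12\big)2^{-\lambda_{j+1}},$$
which proves property 3. ∎

### A.4 Proof of Lemma 4

Since $\log d=O(2^r\log L/\alpha)$, we can choose $c$ so that each factor $d^{O(k)}$ below is at most $2^{L/4}$. Recall also that $\lambda\ge c_1L^2/4$.

On $\operatorname{supp}\mu$ we have $|F|\le kR\le W/2$, so $W\int F^{-1}d\psi\ge|\psi|\ge1$. Lemma 3 therefore gives
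$$\|(F/W)\mu\|_{(R)}\le2^{-\lambda},\qquad \mathbb E_\mu F^2\ge(\mathbb E_\mu|F|)^2\ge9^{-r}2^{-L/2}.\tag{4}$$

Call $\Gamma$ *good* if all its entries have magnitude at most $\sqrt d$. This fails with probability at most $2k^2e^{-d/2}$. For good $\Gamma$, the absolute row sums, absolute column sums and operator norm of $G-I$ are at most $d^{-3}$. Hence $(\det G)^d=1+o(1)$. Writing $\|\cdot\|_{\max}$ for the largest absolute entry, we also get
$$\|V\|_{\max}\le\tfrac12-2d^{-3}\ \Longrightarrow\ V'\in\mathcal K\ \Longrightarrow\ \|V\|_{\max}\le\tfrac12-\tfrac14d^{-3}.\tag{5}$$

**Step 1: An ideal sampler.** Let $X$ denote the first $d$ rows of $V$. The ideal sampler uses exact arithmetic. In case (b), it also replaces the last row of $V$ by $s^\top X$, reduced modulo 1.

In both cases, each row of the ideal $V$ is uniform on $[-\frac12,\frac12)^k$. For the last row in case (b), this holds because $s$ is a nonzero integer vector. By (5) and a union bound, the ideal sampler accepts with probability $\frac12-o(1)$.

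Couple the two samplers, and put $\beta=d^2/q$. Except with probability $2ke^{-d/2}$, their matrices $V$ differ entrywise by $O(\beta)$ modulo 1. If either sampler accepts, the margin in (5) shows that the matrices differ by $O(\beta)$ as real matrices.

The outputs can then differ only if an entry of the ideal $V'$ lies within $O(\beta)$ of a cell endpoint. Given $u$ and a good $\Gamma$, each entry has density at most 2. Since $q\ge2^{2\lambda}$, the outputs differ with probability at most $d^{O(1)}2^{-\lambda}$. It thus suffices to analyze the ideal sampler. We do so before rounding, and account for rounding at the end.

**Step 2: Uniform inputs.** Fix $a$, $y$ and a good $\Gamma$. By (5), the accepted $V'$ has constant subprobability density $\frac12(\det G)^{-1}$ on $\mathcal K$. This does not depend on $(a,y)$. So acceptance preserves the law of $y$, and $x$ is independent of $y$.

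Taking $H=1$ in (4) gives $|\mathbb Ey-\frac12|\le2^{-\lambda}$. Every hypothesis therefore has loss at least $\mathrm{Var}(y)\ge\frac14-\varepsilon$. This proves (a).

**Step 3: The target network.** In case (b), put $\sigma=(-s,1)$ and $z=\sigma^\top V'$. Define
$$A_i=\frac{z_i-4\|z\|^2}{\delta},\qquad f_s=\frac12+\frac{F(A_1,\dots,A_k)}{W}.$$
Since $\|z\|^2=\sigma^\top V'V'^\top\sigma$, each $A_i/W$ is linear in $x(V')$. Its weight vector has norm at most
$$\frac{d^2(\|\sigma\|+4\|\sigma\|^2)}{\delta W}\le\frac{18}{d}\le\frac1{2k}.$$
Thus $f_s\in\mathcal N_k$. It is $\frac12$-Lipschitz and maps the unit ball into $[0,1]$.

**Step 4: The law of an accepted example.** The vector $Z=\sigma^\top V$ is integral, with $\|Z\|_\infty\le d^2$. The law of $(X,Z)$ is Lebesgue measure times counting measure, restricted by $V\in[-\frac12,\frac12)^{(d+1)\times k}$. By (5), this restriction is redundant once $V'\in\mathcal K$.

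The first $d$ rows of $V'$ are $X'=XG$, and $z=ZG+u$. The acceptance factor $(\det G)^d$ cancels the Jacobian of $X\mapsto X'$. So, for each $Z$, the subprobability law of an accepted $(a,X',z)$ is
$$\tfrac12\,\mathbb I[V'\in\mathcal K]\ \mu(da)\ dX'\ \mathbb P\big(\Gamma\text{ good},\ ZG+\Psi(\delta a)\in dz\big).\tag{6}$$
Here $V'$ is determined by $(X',z)$ through a volume-preserving linear map.

**Step 5: The conditional mean.** We bound the total mass of the signed measure
$$E\mapsto\mathbb E\big[\mathbb I[\text{accept},\,V'\in E]\,(y-f_s)\big].\tag{7}$$

If $Z=0$, then $z=\Psi(\delta a)$, and (3) gives $A=a$. The label has conditional mean exactly $f_s$, so this part contributes zero.

If $Z\ne0$ and $\Gamma$ is good, then $\|z\|\ge1-d^{-3}-\tau\ge\frac12$. All $A_i$ are negative, so $f_s=\frac12$. The contribution of $Z$ to (7) is therefore (6), multiplied by $F(a)/W$ and integrated over $a$. Removing the condition "$\Gamma$ good" from this expression changes it by a measure of mass at most $2k^2e^{-d/2}$. After removal, its density on $\mathcal K$ is
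$$\frac12\int\phi_Z\big(z-\Psi(\delta a)\big)\frac{F(a)}W\,\mu(da),$$
where $\phi_Z$ is the density of $N(Z,\tau^2\|Z\|^2I)$.

For fixed real $z$, the function $a\mapsto\phi_Z(z-\Psi(\delta a))$ is holomorphic near $\Delta_R$. By (3), its modulus there is at most $(2\pi\tau^2)^{-k/2}e^{1/2}\le\tau^{-k}$. By (4), the density is at most $\tau^{-k}2^{-\lambda}$ in absolute value.

There are at most $(3d^2)^k$ values of $Z$, and $\mathcal K$ has volume at most 1. Hence (7) has mass at most $d^{O(k)}2^{-\lambda}$. Consequently, replacing $y$ by a fresh $\mathrm{Ber}(f_s)$ label changes the accepted distribution by at most $d^{O(k)}2^{-\lambda}$ in total variation.

**Step 6: The signal.** Let $\xi$ be uniform on $[-\rho,\rho]^d$. The variable $\langle s,\xi\rangle$ has a symmetric log-concave density supported in $[-d^2/2,d^2/2]$. So $\mathbb P(|\langle s,\xi\rangle|\le\frac14)\ge1/(2d^2)$.

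For $Z=0$ and any $a\in\operatorname{supp}\mu$, the set of $X'$ with $V'\in\mathcal K$ therefore has volume at least $(2\rho)^{dk}(2d^2)^{-k}=d^{-O(k)}$. Also $R\le\lambda^{5r}\le d^k$, so $W=d^{O(k)}$. By (4) and (6),
$$\mathbb E\big[(f_s-\tfrac12)^2\mid\text{accept}\big]\ge d^{-O(k)}2^{-L/2}\ge2^{-3L/4}\ge5\varepsilon .$$

Finally, rounding changes $x$, and hence $f_s(x)$, by $O(2^{-\lambda})$. Let $\mathcal D_s$ consist of the rounded ideal features with a $\mathrm{Ber}(f_s(x))$ label. The total variation errors sum to $d^{O(k)}2^{-\lambda}\le2^{-\lambda/2}$. Under $\mathcal D_s$,
$$\mathbb E(f_s-y)^2=\tfrac14-\mathbb E(f_s-\tfrac12)^2\le\tfrac14-4\varepsilon,$$
which proves (b). ∎

### A.5 Proof of Theorem 2

Take $\alpha=1/3$ and $T=2^{\lambda/4}$. For $s\in\{0,1\}^d\setminus\{0\}$, let $\ell_s$ be the likelihood ratio of $k$ noiseless LWE samples with respect to $k$ uniform samples. Write $\mathbb E_0$ and $\mathbb E_s$ for the corresponding expectations.

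We have $\mathbb E_0\ell_s^2=q^k$. For $s\ne s'$ we have $\mathbb E_0\ell_s\ell_{s'}=1$, because $\langle\xi,s-s'\rangle$ is uniform modulo $q$. So the functions $\ell_s-1$ are orthogonal. For any $\Phi$ with $|\Phi|\le1$, Bessel's inequality gives
$$\sum_s(\mathbb E_s\Phi-\mathbb E_0\Phi)^2\le q^k.$$
In particular, the difference exceeds $2^{-\lambda}$ for at most $q^k2^{2\lambda}=2^{o(d)}$ secrets.

Fix a query $\phi$. Apply this bound to two functions of the sampler's input: its acceptance probability, and the expected value of $\phi(x,y)\,\mathbb I[\text{accept}]$. By Lemma 4, for all but $2^{o(d)}$ secrets,
$$|\mathbb E_{\mathcal D_s}\phi-\mathbb E_{\mathcal D_0}\phi|=O(2^{-\lambda/2})\le\min(1/T,\varepsilon).\tag{8}$$

Fix the learner's randomness and answer its queries with their expectations under $\mathcal D_0$. This determines at most $T=2^{o(d)}$ queries and a hypothesis $h$. For a $1-o(1)$ fraction of secrets, (8) holds for all these queries and for $\phi=(h(x)-y)^2$.

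For such secrets the answers are valid, and $h$ has loss at least $\frac14-2\varepsilon$ under $\mathcal D_s$. Thus $\mathbb E(h-f_s)^2\ge2\varepsilon$. Averaging over the learner's randomness gives a secret on which it succeeds with probability $o(1)$. ∎

## B Deferred Proofs in Section 3

### B.1 Proof of Lemma 5

**Affine pieces.** Put $F=(f-p)/(k+2)$, $u_0=c_0-p$, and $u_i=|c_i|(\langle w_i,x\rangle+b_i)$. Let $I$ range over subsets of $\{i\ge1:c_i\ge0\}$, and $J$ over subsets of $\{i\ge1:c_i<0\}$. Then
$$F=\max_I\min_J\ell_{I,J},\qquad \ell_{I,J}=\frac{u_0+\sum_{i\in I}u_i-\sum_{i\in J}u_i}{k+2}.$$
Let $\Lambda$ be the collection of these $m=2^k$ pieces. Define the *size* of an affine function $\langle w,x\rangle+b$ to be $\|w\|+|b|$. Each piece has size at most 1, so $|F|\le1$ on $\mathbb B^n$.

Identify each piece with its coefficient vector in $\{0,\pm1\}^{k+1}$. Call $S\subsetneq\Lambda$ a *flat* if $S=\Lambda\cap\operatorname{span}S$. There are at most $2^m$ flats, and their ranks lie in $\{0,\dots,k\}$. Flats are closed under intersection, and a strictly smaller flat has strictly smaller rank. By Cramer's rule, a piece in the span of other pieces is a combination of them whose coefficients have $\ell_1$-norm at most $C=(k+2)!$.

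**A test for one flat.** For an integer $\omega\ge1$, let $\theta=2^{-\omega}$ and $\eta=\theta^{4m}$. Define the nonnegative polynomial
$$U(t)=\prod_{i=0}^{4m\omega}\Big(\frac{t\,(t+2^{-i})}{\theta^2}\Big)^{2m},$$
and put $E=2m(4m\omega+1)\le10m^2\omega$. Then:

- $U(t)\ge1$ for $t\ge\theta$;
- $U(t)\le(2|t|/\theta^2)^E$ for $|t|\le1$;
- $U(-t)\le9^{-m}U(t)$ for $t\in[\eta,1]$.

The last bound holds because every ratio $|t-2^{-i}|/(t+2^{-i})$ is at most 1, and at least one is at most $1/3$.

For a flat $S$ and $\sigma\in\{\pm1\}^{\Lambda\setminus S}$, extend $\sigma$ by zero on $S$. Let $\Phi(\sigma)=\max_I\min_J\sigma_{I,J}$, and define
$$Q_S(x)=\sum_\sigma\Phi(\sigma)\prod_{\ell\notin S}U(\sigma_\ell\,\ell(x)).$$
Its degree is at most $20m^3\omega$. At every $x\in\mathbb B^n$ with $F(x)\ne0$, it has the following properties.

**(P1)** $|Q_S|\le2^m(2/\theta^2)^{mE}\le2^{31m^3\omega^2}$.

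**(P2)** If some $\ell\notin S$ has $|\ell|<\eta$, then $|Q_S|\le2^m(\eta\,\theta^{-3m})^E\le\theta$.

**(P3)** Suppose $|\ell|<|F|$ for all $\ell\in S$, and $|\ell|\ge\eta$ for all $\ell\notin S$. Then $FQ_S\ge0$. If moreover $|\ell|\ge\theta$ for all $\ell\notin S$, then $FQ_S\ge|F|/2$.

The first two follow from the bounds on $U$ and $2/\theta^2\le\theta^{-3}$. For (P3), let $\sigma^*$ be the actual sign pattern outside $S$. If $F>0$, some $I$ has $\ell_{I,J}\ge F$ for every $J$. None of these pieces lies in $S$, so $\Phi(\sigma^*)=1$. If $F<0$, every $I$ has a $J$ with $\ell_{I,J}\le F$, so $\Phi(\sigma^*)=-1$. The products for all other patterns sum to at most $(1+9^{-m})^m-1\le\frac12$ times the product for $\sigma^*$. This proves (P3).

**Combining the tests.** Let $\gamma'=\gamma/(2k+4)$, and set
$$\omega_k=\lceil\log(2^{m+2}C/\gamma')\rceil,\qquad \omega_{j-1}=33m^3\omega_j^2\quad(j=k,\dots,1).$$
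Let $\theta_j,\eta_j$ be the corresponding scales. Put $B_j=2^{31m^3\omega_j^2}$ and $K_j=\gamma'2^{-m}/\theta_j$. These choices give
$$K_k\ge4,\qquad \theta_{j-1}\le\min\Big(\eta_j,\frac{\theta_j}{2^{m+2}CB_j}\Big),\qquad K_{j-1}\ge2^{m+2}K_jB_j.\tag{9}$$
For a flat $S$ of rank $j$, construct $Q_S$ with parameter $\omega_j$. Let $Q=\sum_SK_{\operatorname{rank}S}\,Q_S$. We claim that $FQ\ge|F|-2\gamma'$ on $\mathbb B^n$. Multiplying by $k+2$ then gives the inequality of the lemma.

The claim is immediate when $F(x)=0$, so fix $x$ with $F(x)\ne0$. Let
$$S^*=\Lambda\cap\operatorname{span}\{\ell:|\ell(x)|<|F(x)|/C\}.$$
Pieces in $S^*$ have magnitude less than $|F|$, and all other pieces have magnitude at least $|F|/C$. Since some piece equals $F$ at $x$, the set $S^*$ is a flat.

Write $t_S=K_{\operatorname{rank}S}FQ_S$ and $t^*=\max(0,\max_St_S)$. Call $S$ *harmful* if $t_S<-\gamma'2^{-m}$.

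Let $S$ be harmful and of rank $j$, so that $FQ_S<-\theta_j$. By (P2), all pieces outside $S$ have magnitude at least $\eta_j$. By (P1), $|F|>\theta_j/B_j$. By (P3), $S\not\subseteq S^*$. Hence $S'=S\cap S^*$ is a flat of some rank $j'<j$.

Every piece outside $S'$ has magnitude at least $\min(\eta_j,|F|/C)\ge\theta_{j-1}\ge\theta_{j'}$. Applying (P3) to $S'$ and using (9),
$$t^*\ge t_{S'}\ge K_{j-1}|F|/2\ge2^{m+1}K_jB_j|F|\ge2^{m+1}|t_S|.$$
The harmful terms thus sum to at least $-t^*/2$, and the other negative terms sum to at least $-\gamma'$. So $FQ\ge t^*/2-\gamma'$.

If $|F|<\gamma'$, this proves the claim. Otherwise $|F|/C\ge\theta_k$, and (P3) applied to $S^*$ gives $t^*\ge K_k|F|/2\ge2|F|$. The claim follows in this case too.

**The norm.** Let $D=20m^3\omega_0$. An affine function of size $s$ is the inner product of $(1,x)/\sqrt2$ with a vector of norm at most $\sqrt2s$. Pad a product of at most $D$ affine functions with constant factors 1. It then equals $\langle v,\varphi(x)\rangle$, where $\|v\|$ is at most $2^{D/2}$ times the product of the sizes.

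The factors $\pm\ell$ and $\pm\ell+2^{-i}$ have sizes at most 1 and 2, respectively. The calculation in (P1) therefore represents $Q_S$ by a vector of norm at most $2^{D/2}B_{\operatorname{rank}S}$. Summing over flats gives $Q=\langle v_p,\varphi(\cdot)\rangle$ with $\|v_p\|\le B:=2^{D/2}B_0/\theta_0$. Finally,
$$D,\ \log B\le(33m^3\omega_0)^2=(33m^3\omega_k)^{2^{k+1}},$$
and $33m^3\omega_k\le2^{O(k)}\log(1/\gamma)$. ∎

### B.2 Proof of Lemma 6

Let $Y_t=(\sum_p\|S_{t,p}\|^2)^{1/2}$. Every score in round $t$ satisfies $|g_p|\le Y_t$. Consider the quantity $\sum_pP_t(p\mid x_t)\,g_p\,(y_t-p)$.

It is nonpositive in the two endpoint cases. In the remaining case, before the weights are rounded, it equals $P_t(p\mid x_t)\,g_p\,(p'-p)\le Y_t/N$. Rounding adds at most $2Y_t/N$. Expanding the update therefore gives
$$Y_{t+1}^2\le Y_t^2+6Y_t/N+1 .$$

Let $Y=\max_{t\le T+1}Y_t$. Summing gives $Y^2\le6TY/N+T$, so $Y\le6T/N+\sqrt T=7N$. By the Cauchy–Schwarz inequality,
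$$\sum_p\|S_{T+1,p}\|\le7N\sqrt{N+1}\le10N^{3/2},$$
as claimed. ∎
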